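\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Counting Distinguishable States, Error Levels and Priors
on the Space of Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balasubramanian obtained Jeffreys' prior by giving equal weight to
regions that $N$ observations cannot resolve with error probabilities
$\epsilon$ and $\beta$.  We carry out this count for compact regular
families of full-rank $n\times n$ density matrices, using optimal
collective measurements, and find that the error levels need not
cancel.  We determine every prior that arises when $N\to\infty$,
$\epsilon\to0$, $\epsilon\le\beta$ and the regions shrink to points.
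If $\epsilon$ decays subexponentially, the limits form a one-parameter
family that contains the Wigner--Yanase, Kubo--Mori and dual
Kubo--Mori volumes.  Between these three the regions need not be
ellipsoids, or even convex.  Exponential decay gives a second family,
even for classical data, which for the model of all states ends at the
flat prior.  The count also converges at fixed levels.  For a model
with both commuting and noncommuting points, neither fixed nor
subexponential levels give the Bures prior.  Finally, for
subexponential $\epsilon$ and $1-\beta=\epsilon^a$, $0<a<1$, the
limiting density on all full-rank states is normalizable exactly when
$a<1/(2n-2)$.
\end{abstract}

\section{Introduction}

Experiments that prepare many copies of a quantum system face the same
problems of estimation and model selection as classical ones, and a
Bayesian treatment of them starts from a prior on density matrices.
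For probability distributions, Balasubramanian gave an operational
reason to choose Jeffreys' prior (\cite{bal,balgeom}; see also
\cite{myung}).  Each distribution is surrounded by a {\it volume of
indistinguishability}, the set of alternatives that no test on $N$
data points can separate from it with error probabilities $\epsilon$
and $\beta$.  These volumes are given equal prior mass, and one takes
the limits $N\to\infty$, $\epsilon\to0$ and $\beta\to1$.  For large
$N$ the volumes are Fisher ellipsoids of a common radius.  The levels
enter only through that radius, so they cancel on normalization.

Every step of this prescription makes sense for density matrices.  In
this paper we ask what it gives.  Invariance does not settle the
matter, because the Fisher metric has infinitely many monotone quantum
extensions (\cite{petz}).  The best known prior is the volume of the
Bures metric, which measures distinguishability by measurements on
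single copies (\cite{wootters,bc,hall}).  Slater compared the volumes
of several monotone metrics, and mentioned Balasubramanian's
interpretation in this connection (\cite{slater}).  The quantum
Chernoff bound suggests the Wigner--Yanase volume
(\cite{chernoff,calsamiglia}), and minimax coding gives yet another
prior (\cite{ks,hayashiprior}).  To our knowledge the count itself,
with its two error levels, has not been carried out.

Our main result is a classification of its continuum limits.  We find
that the prior remembers how the limit was taken.  When
$\ln(1/\epsilon)=o(N)$ it depends on a single number $r\in[-1,1]$ that
compares the two errors.  Every $r\in[0,1]$ is compatible with
$\epsilon\to0$ and $\beta\to1$.  For classical families all values of
$r$ give Jeffreys' prior.  When $\epsilon$ is exponentially small the
cancellation fails classically too, and for a coin the count can give
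Laplace's uniform prior.  We also show that the count converges at
fixed levels, where its regions are strictly smaller than the Bures
ellipsoids in every noncommuting direction.  Finally, we locate the
value of $r$ at which the total count over all states diverges.

The closest earlier work is of two kinds.  For a {\it fixed} pair of
states, the Stein, Chernoff, Hoeffding and strong converse exponents
are known (\cite{hp,on,chernoff,ns,hoeffding,ansv,mo}), as are finer
expansions (\cite{ctt,third}).  For merging states and {\it fixed}
levels there is local asymptotic normality (\cite{gj,kg}).  The count
requires the states to merge while the levels vanish, at unrelated
rates.  We use the methods developed for the exponents, with two
additions.  The usual pinching inequality loses a power of $N$, which
can exceed $1/\epsilon$, and we replace this loss by a power of
$\ln(1/\epsilon)$.  At $r=1$ the ratio $(1-\beta)/\epsilon$ may tend
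to one, so exponents do not locate the boundary of the region.  There
we construct tests for which the logarithm of this ratio is optimal
up to a factor $1+o(1)$.

\section{Statistical Inference and the Counting of States}

A state is a positive semidefinite $n\times n$ matrix of trace one,
with $n\ge2$.  Diagonal states are probability distributions on $n$
letters.  A test on $N$ copies is an operator $0\le T\le1$ on
$({\mathbb C}^n)^{\otimes N}$.  We write $\rho^N=\rho^{\otimes N}$ and
$\rho^N(T)=\Tr\rho^NT$.  When $\rho$ is tested against $\sigma$, the
size of $T$ is $\rho^N(T)$ and its power is $\sigma^N(T)$.  Given
levels $\epsilon,\beta>0$ with $\epsilon+\beta<1$, put
\begin{equation}
\begin{split}
\pi_N(\rho,\sigma)&=\max\{\sigma^N(T):\ 0\le T\le1,\
\rho^N(T)\le\epsilon\},\\
U_N(\rho)&=\{\sigma:\ \pi_N(\rho,\sigma)\le1-\beta\}.
\end{split}
\end{equation}
Thus $U_N(\rho)$ consists of the alternatives that every test of size
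$\epsilon$ misses with probability at least $\beta$.  This is the
region that~\cite{bal} approximates by a relative entropy ball, and
our $\beta$ is the $\beta^*$ of that paper.  The region is star-shaped
about $\rho$, because replacing each copy by $\rho$ with some
probability fixes $\rho$ and moves $\sigma$ towards it.

\subsection{Counting Priors or Measures on State Space}

A {\it model} is a $C^1$ embedding $\theta\mapsto\rho_\theta$ of an
open set $O\subset{\mathbb R}^d$ into the full-rank states, together
with a nonempty compact set $K\subset O$ that is the closure of its
interior.  Let $V_N(\theta)$ be the Lebesgue volume of
$\{\theta'\in O:\rho_{\theta'}\in U_N(\rho_\theta)\}$.  Following the
principle that these regions should carry equal mass, we define the
{\it counting prior} to be the probability density
$w_N\propto1/V_N$ on $K$.

Throughout, $X$ is a traceless Hermitian matrix.  Let $F(\rho,X)$ be
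continuous and positively homogeneous of degree one in $X$, and
positive for $X\ne0$.  We say that the regions have {\it scale}
$t_N\to0$ and {\it gauge} $F$ if the following holds whenever
$\rho_N\to\rho$, with $\rho$ of full rank, and $X_N\to X\neq0$.  For
large $N$ the state
\begin{equation}
\sigma_N=\rho_N+t_NX_N
\label{eq:local}
\end{equation}
lies in $U_N(\rho_N)$ if $F(\rho,X)<1$, and lies outside it if
$F(\rho,X)>1$.

\begin{lemma}\label{lem:prior}
If the regions have scale $t_N$ and gauge $F$, then for every model
\[
t_N^{-d}\,V_N(\theta)\to v(\theta)=
{\rm vol}\Big\{y\in{\mathbb R}^d:
F\Big(\rho_\theta,\sum_iy_i\partial_i\rho_\theta\Big)\le1\Big\}
\]
uniformly on $K$.  Hence $w_N$ converges uniformly to the continuous
density proportional to $1/v$.
\end{lemma}

\begin{proof}
Let $\theta_N\to\theta$ in $K$, and choose $C$ so that
$F(\rho_\theta,X)>1$ when $\|X\|=C$.  This sphere is compact and the
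regions are star-shaped, so $U_N(\rho_{\theta_N})$ eventually lies
within $Ct_N$ of its centre.  Since the model is an embedding, the
parameters in the region are $\theta_N+t_Ny$ with $y$ bounded.  For
fixed $y$, $(\rho_{\theta_N+t_Ny}-\rho_{\theta_N})/t_N$ tends to
$\sum_iy_i\partial_i\rho_\theta$.  By homogeneity the set of $y$ with
$F=1$ is null.  Dominated convergence gives
$t_N^{-d}V_N(\theta_N)\to v(\theta)\in(0,\infty)$.  Convergence along
all such sequences implies uniform convergence and continuity of $v$.
\end{proof}

\subsection{Connection With R\'enyi Divergences}

We now define the gauges that will appear.  Write $X$ in an eigenbasis
of a full-rank state $\rho$ with eigenvalues $p_i$.  Put
$\omega_{ij}=\frac12\ln(p_i/p_j)$ and $S(x)=(\sinh x)/x$.  The
parameters $u$ and $\alpha$ will always be related by $u=1-1/\alpha$.
Define
\begin{equation}
g_u(X)=\sum_{i,j}\frac{|X_{ij}|^2}{\sqrt{p_ip_j}}\,k_u(\omega_{ij}),
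\qquad
k_u(\omega)=
\begin{cases}
\dfrac{S(u\omega)}{S((1-u)\omega)},&0\le u\le1,\\[3mm]
\dfrac{S(\alpha\omega)S((1-\alpha)\omega)}{S(\omega)^2},&u<0.
\end{cases}
\end{equation}
These are known metrics (\cite{hasegawa,tf}).  The Wigner--Yanase
metric is $g_{-1}$ and the Kubo--Mori metric is $g_0$.  We call $g_1$
the dual Kubo--Mori metric, since $k_1=1/k_0$.  The Bures metric $g_B$
has the same form with kernel $1/\cosh\omega$, which is less than
$k_{-1}=1/\cosh^2(\omega/2)$ for $\omega\neq0$.

If $[\rho,X]=0$, all of these equal the Fisher information.  Otherwise
$g_u(X)$ is continuous and strictly increasing on $[-1,1]$, with
positive derivative for $0<|u|<1$, because $\ln S$ is even and
strictly convex.  For $u<0$ we have $g_u=g_{1/u}$.

The metrics are Hessians of R\'enyi divergences.  Put
\[
Q_\alpha(\sigma\|\rho)=
\begin{cases}
\Tr(\rho^{-u/2}\sigma\rho^{-u/2})^\alpha,&\alpha>1,\\
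\Tr\sigma^\alpha\rho^{1-\alpha},&0<\alpha<1.
\end{cases}
\]
In the expansion of $Q_\alpha(\rho+tX\|\rho)$ the linear term is
$\alpha t\Tr X=0$.  The divided difference formula for matrix
functions gives the coefficient of $t^2|X_{ij}|^2$ in the two cases as
\[
\frac{\alpha}{2}\,(p_ip_j)^{-u}\,
\frac{p_i^u-p_j^u}{p_i^{1-u}-p_j^{1-u}}
\qquad\text{and}\qquad
-\frac{(p_i^\alpha-p_j^\alpha)(p_i^{1-\alpha}-p_j^{1-\alpha})}
{2(p_i-p_j)^2},
\]
with limits understood when $p_i=p_j$.  Since $Q_\alpha$ is smooth on
pairs of full-rank states, for fixed $\alpha$ and states as in
Equation~\ref{eq:local} we get
\begin{equation}
\ln Q_\alpha(\sigma_N\|\rho_N)=
t_N^2\left[\tfrac12\alpha(\alpha-1)\,g_u(X)+o(1)\right].
\label{eq:expand}
\end{equation}

The first family of gauges comes from optimizing over $u$.  For
$-1\le r<1$, $r\ne0$, let
\begin{equation}
m_r(u)=\frac{u(1-r)^2}{(1-u)(u-r^2)}
=\left[1-\frac1u\left(\frac{r-u}{1-r}\right)^2\right]^{-1},
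\label{eq:m}
\end{equation}
and define
\begin{equation}
G_r(X)=
\begin{cases}
\max_{u<0}\ m_r(u)\,g_u(X),&-1\le r<0,\\
\min_{r^2<u<1}\ m_r(u)\,g_u(X),&0<r<1,\\
g_r(X),&r=0\text{ or }r=1.
\end{cases}
\label{eq:G}
\end{equation}
In the first line $m_r\le1$, and $m_r\to0$ at both ends of the range.
In the second line $m_r\ge1$, and $m_r\to\infty$ at both ends.  In
both, $m_r(u)=1$ only at $u=r$.  The forms $g_u$ all lie between
$g_{-1}$ and $g_1$, so the extrema are attained on a compact range of
$u$ and $G_r$ is continuous and positive for $X\ne0$.  We have
$G_{-1}=g_{-1}$, because $m_{-1}=4\alpha(1-\alpha)$ and
$\sinh(\alpha\omega)\sinh((1-\alpha)\omega)$ is largest at
$\alpha=1/2$.

The second family is defined for $0<c\le\infty$ by
\begin{equation}
F_c(X)=\max\{\Tr\tau h:\ D(\tau\|\rho)\le c\},
\qquad h=\rho^{-1/2}X\rho^{-1/2}.
\label{eq:F}
\end{equation}
Here $\tau$ runs over states and
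$D(\tau\|\rho)=\Tr\tau(\ln\tau-\ln\rho)$.  The constraint set is a
neighbourhood of $\rho$ and $\Tr\rho h=0$, so $F_c(X)>0$ for $X\ne0$.

\section{Asymptotic Analysis or the Continuum Limit}

Let the levels depend on $N$.  Write $\bar\Phi$ for the upper tail of
the standard normal distribution, define $z_x$ by $\bar\Phi(z_x)=x$,
and put
\begin{equation}
L=\ln\frac1\epsilon,\qquad
\ell=\ln\frac{1-\beta}{\epsilon},\qquad
R=z_\epsilon+z_\beta,\qquad
r_N=-\frac{z_\beta}{z_\epsilon}.
\end{equation}
Both $\ell$ and $R$ are positive.  If $\epsilon\le\beta$, then
$-1\le r_N<1$.

\begin{theorem}\label{thm:main}
Let $N\to\infty$ and $\epsilon\to0$, with
$\epsilon\le\beta<1-\epsilon$.
\begin{itemize}
\item[(a)] If $L/N\to0$ and $r_N\to r\in[-1,1]$, the regions have
scale $R/\sqrt N$ and gauge $\sqrt{G_r}$.
\item[(b)] If $L/N\to c\in(0,\infty]$ and $\ell/N\to0$, the regions
have scale $\ell/N$ and gauge $F_c$.
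\end{itemize}
In both cases the counting prior of every model converges uniformly to
the density given by Lemma~\ref{lem:prior}.
\end{theorem}

The proof is in Appendix~\ref{app:main} and applies equally along
subsequences.  We write $w_r$ for the limiting prior in case (a).

The list is complete for $\epsilon\to0$ and $\epsilon\le\beta$.  If
$\ell\ge\eta N$ with $\eta>0$, then $U_N(\rho)$ contains every state
$\sigma\le e^\eta\rho$, and these form a fixed neighbourhood of
$\rho$.  So the regions can shrink to points only if $\ell=o(N)$.
Every sequence of levels with this property has a subsequence covered
by (a) or (b).

\subsection{Meaning of the Limiting Priors}

The parameter $r$ says which kind of test is used to tell states
apart.  Equal small errors give $r=-1$.  More generally
$\beta=\epsilon^{a}$, with $0<a\le1$, gives $r=-\sqrt a$.  Holding
$\beta$ fixed gives $r=0$.  A test that succeeds only rarely, with
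$1-\beta=\epsilon^{a}$ and $0<a<1$, gives $r=\sqrt a$.  Levels such as
$1-\beta=2\epsilon$ give $r=1$.

In a commuting direction $G_r$ is the Fisher information for every
$r$.  So for classical models on a finite alphabet,
Theorem~\ref{thm:main}(a) confirms the derivation in~\cite{bal} for
all subexponential levels.  In other directions we have the following.

\begin{proposition}\label{prop:shape}
Let $\rho$ have full rank.
\begin{itemize}
\item[(i)] If $[\rho,X]\ne0$, then $G_r(X)$ is strictly increasing in
$r\in[-1,1]$ and exceeds $g_B(X)$.
\item[(ii)] If $0<|r|<1$ and $\rho$ is not maximally mixed, then $G_r$
is not a quadratic form.
\item[(iii)] If $0<r<1$ and $\max p_i/\min p_i$ is large enough,
depending on $r$, then $\{X:G_r(X)\le1\}$ is not convex.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The definitions give
\begin{equation}
g_r\le G_r<g_0\quad(-1\le r<0),\qquad
g_0<g_{r^2}\le G_r\le g_r<g_1\quad(0<r<1).
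\label{eq:sandwich}
\end{equation}
Let $0<r'<r<1$, and let $u$ be a minimizer for $r$.  If $u\ge r'$,
then $G_{r'}\le g_{r'}\le g_u\le G_r$.  Equality throughout would need
both $u=r'$ and $u=r$.  If $u<r'$, then $m_{r'}(u)<m_r(u)$ by
Equation~\ref{eq:m}.  Either way $G_{r'}<G_r$.

Let $-1\le r<r'<0$.  For $u<-1$ we have $m_r(u)\le m_r(1/u)$, so there
is a maximizer $u\in[-1,0)$ for $r$.  If $u\le r'$, then
$G_r\le g_u\le g_{r'}\le G_{r'}$, again without equality throughout.
If $u>r'$, then $m_r(u)<m_{r'}(u)$.  Finally, $G_{-1}=g_{-1}>g_B$.

(ii) Take a diagonal $X_0\ne0$, and an $X_1\ne0$ supported on the two
off-diagonal entries that join the largest and smallest eigenvalues.
Then $g_u(X_0\pm X_1)=g_u(X_0)+g_u(X_1)$.  The parallelogram law would
require $G_r(X_0+X_1)=G_r(X_0)+G_r(X_1)$, and hence a common optimizer
for $X_0$ and $X_1$.  The only optimizer for $X_0$ is $u=r$.  This is
not a critical point for $X_1$, since there $m_r'=0$ and
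$\partial_ug_u(X_1)>0$.

(iii) Normalize so that $G_r(X_0)=G_r(X_1)=1$.  Choose $r^2<u_1<u_0$
with $m_r>4$ on $(r^2,u_0]$.  For $u\le u_0$ we have
$m_r(u)g_u(X_0)>4$.  For $u\ge u_0$ and
$\omega=\frac12\ln(\max p_i/\min p_i)$,
\[
m_r(u)g_u(X_1)\ge g_{u_0}(X_1)\ge
\frac{k_{u_0}(\omega)}{k_{u_1}(\omega)\,m_r(u_1)} .
\]
For $0<u<1$, $k_u(\omega)$ lies between constant multiples of
$e^{(2u-1)|\omega|}$, so the right side exceeds 4 for large $\omega$.
Then $G_r((X_0+X_1)/2)>1$.
\end{proof}

Part (ii) says that for $0<|r|<1$ the count is not governed by a
Riemannian metric on state space, because the relevant R\'enyi order
depends on the direction.  Part (iii) says that two perturbations can
each escape detection while their average is detected.

For a qubit with Bloch vector of length $b$, the Bures density with
respect to Lebesgue measure is $w_B\propto(1-b^2)^{-1/2}$.  The three
Riemannian members of our family are
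\[
w_{-1}\propto\frac{w_B}{1+\sqrt{1-b^2}},\qquad
w_0\propto\frac{\artanh b}{b}\,w_B,\qquad
w_1\propto\frac{b}{(1-b^2)\artanh b}\,w_B .
\]

Case (b) is already nontrivial for classical data.  Take the model of
all full-rank states, or of all diagonal ones, in affine coordinates.
Suppose that $e^{-c}$ is at most the smallest eigenvalue of every
state in $K$.  Then the constraint in Equation~\ref{eq:F} always
holds, and $F_c(X)$ is the largest eigenvalue of $h$.  So
$F_c(X)\le1$ exactly when $\rho-X$ is a state.  The volume of this set
does not depend on $\rho$, and {\it the counting prior is flat}.  It
is the Hilbert--Schmidt measure (\cite{zs}) in the quantum case and
Laplace's prior in the classical case.

For a coin of bias $p$ this can be checked by hand.  When $\epsilon$
is smaller than the probability of any sequence, the best test looks
only for a run of $N$ heads or $N$ tails.  A bias $q$ is
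indistinguishable from $p$ when $q\le e^{\ell/N}p$ and
$1-q\le e^{\ell/N}(1-p)$.  For small $\ell/N$ this is an interval of
length $e^{\ell/N}-1$, whatever the value of $p$.

\subsection{Analysis of Fixed Error Levels}

One might hope that these effects are confined to extreme levels, and
that ordinary levels give the Bures prior.  The next theorem, proved
in Appendix~\ref{app:fixed}, shows otherwise.

\begin{theorem}\label{thm:fixed}
For fixed $\epsilon,\beta>0$ with $\epsilon+\beta<1$, the regions have
scale $R/\sqrt N$ and a gauge $\sqrt{G_{\epsilon,\beta}}$.  We have
$G_{\epsilon,\beta}(X)\ge g_B(X)$, with equality if and only if
$[\rho,X]=0$.
\end{theorem}

Write $w_{\epsilon,\beta}$ for the resulting prior.  Call $\theta$ a
{\it commuting point} if $[\rho_\theta,\partial_i\rho_\theta]=0$ for
all $i$.  The maximally mixed state is always such a point.

\begin{corollary}\label{cor:distinct}
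Suppose that $K$ contains both a commuting and a noncommuting point.
Then the priors $w_r$, $-1\le r\le1$, are pairwise distinct, and
$w_{\epsilon,\beta}$ is not independent of the levels.  None of the
$w_r$ or $w_{\epsilon,\beta}$ is the normalized Bures volume.
\end{corollary}

\begin{proof}
At the commuting point all these gauges equal $\sqrt{g_B}$ on the
tangent space, so they have the same $v(\theta)$.  At the noncommuting
point, the inequalities of Proposition~\ref{prop:shape}(i) and
Theorem~\ref{thm:fixed} are strict on an open set of tangent
directions, so the corresponding values of $v(\theta)$ differ.  The
densities being compared are therefore not proportional.

Next choose levels $(\epsilon_k,\beta_k)$ with $\epsilon_k\to0$,
$\epsilon_k\le\beta_k$ and $-z_{\beta_k}/z_{\epsilon_k}\to r$.  Let
$k$ grow so slowly with $N$ that $L=o(N)$ and
$w_N-w_{\epsilon_k,\beta_k}\to0$.  Theorem~\ref{thm:main} gives
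$w_{\epsilon_k,\beta_k}\to w_r$.  These limits depend on $r$, so
$w_{\epsilon,\beta}$ depends on the levels.
\end{proof}

\section{The Total Number of Distinguishable States}

So far the parameter set has been compact.  Let $v_r(\rho)$ be the
Lebesgue volume of $\{X:G_r(X)\le1\}$.  Up to the common scale factor,
$1/v_r$ is the limiting density of distinguishable states.  We now ask
whether it can be normalized on the set of all full-rank states, as
Jeffreys' prior can on the simplex.

\begin{theorem}\label{thm:total}
For $-1\le r\le1$, the integral of $1/v_r$ over all full-rank
$n\times n$ states is finite if and only if $r<(2n-2)^{-1/2}$.
\end{theorem}

\begin{proof}
First consider the Riemannian volume of $g_u$ for $0<u<1$.  The flat
measure has eigenvalue density proportional to
$\prod_{i<j}(p_i-p_j)^2$ (\cite{zs}).  So this volume is a constant
times the integral, over the ordered simplex $p_1\ge\dots\ge p_n$, of
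\[
\prod_ip_i^{-1/2}\ \prod_{i<j}(p_i-p_j)^2\,
\frac{k_u(\omega_{ij})}{\sqrt{p_ip_j}} .
\]
For $i<j$ the last fraction lies between constant multiples of
$p_i^{u-1}p_j^{-u}$.  Since $(p_i-p_j)^2p_i^{u-1}\le1$, the integrand
is at most $C\prod_jp_j^{-1/2-(n-1)u}$.  It is comparable to
$p_n^{-1/2-(n-1)u}$ when $p_n\to0$ and the other eigenvalues stay
apart from each other and from zero.  Hence the volume is finite
exactly when $u<1/(2n-2)$.

For $0<r<1$ and any $u\in(r^2,1)$ we have
$g_{r^2}\le G_r\le m_r(u)g_u$, and $m_r(u)$ does not depend on $\rho$.
This proves the claim for $0<r<1$.  The remaining values follow
because $G_r$ is monotone in $r$.
\end{proof}

In terms of the levels, the transition is at
$1-\beta=\epsilon^{1/(2n-2)}$.  Restrict $w_r$ to states whose
eigenvalues are at least $\delta$, and then let $\delta\to0$.  Below
the critical $r$ the priors converge to a probability density.  At and
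above it, all the mass moves to the singular states.  For a qubit the
limit is then, by symmetry, the uniform measure on pure states.

\section{Physical Relevance and Some Open Questions}

The prior enters model selection through the razor of~\cite{bal},
whose quantum analogue is
$\int_Kw(\theta')e^{-ND(\tau\|\rho_{\theta'})}d\theta'$.  If the true
state is $\tau=\rho_\theta$ with $\theta$ in the interior of $K$,
Laplace's method shows that the razor is asymptotic to
\[
(2\pi/N)^{d/2}\,\frac{w(\theta)}{\sqrt{\det g_0(\theta)}}.
\]
With Jeffreys' prior in a classical model, this does not depend on
$\theta$.  For the models of Corollary~\ref{cor:distinct}, $w_0$ is
the only $w_r$ with that property.  So one can single out the
Kubo--Mori prior by asking that the razor treat all points of a model
alike, although the count alone does not select it.

Several questions remain open.  We have no closed formula for
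$G_{\epsilon,\beta}$, and we do not know whether
$G_{\epsilon,\beta}\le g_1$ at all levels.  We have not treated states
of lower rank, or the limit $\epsilon+\beta\to1$ with $\epsilon$
bounded away from zero.  Finally, \cite{bal} also describes the prior
by economical coverings.  All ellipsoids cover space equally
efficiently, but other regions need not, so that version of the count
may differ from ours by a covering density that varies with $\theta$.

\section{Conclusion}

We have counted distinguishable full-rank quantum states with optimal
tests, and found all the limiting priors for $\epsilon\to0$,
$\epsilon\le\beta$ and shrinking regions.  The error levels cancel
when the states commute with their derivatives and the errors are
subexponential in the amount of data.  Without either condition the
cancellation can fail.  A uniform prior on distinguishable hypotheses
is then defined only once the standard of evidence has been specified.

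\appendix

\section{Indistinguishability at Vanishing Error Levels}
\label{app:main}

Here we prove Theorem~\ref{thm:main}.  Take $\rho_N$ and $\sigma_N$ as
in Equation~\ref{eq:local}, with the stated scale $t=t_N$.  We write
$\rho^N$, $\sigma^N$, $\pi_N$ and $Q_\alpha$ for the quantities built
from this pair.  The forms $g_u$, $G_r$ and $F_c$ are evaluated at the
limit $(\rho,X)$.

We use two published results.  The first is monotonicity of the
sandwiched R\'enyi divergence under measurements (\cite{fl,beigi}).
For any two full-rank states, any test and any $\alpha>1$, it gives
\begin{equation}
\sigma^N(T)\le\rho^N(T)^{u}\,Q_\alpha(\sigma\|\rho)^{N/\alpha}.
\label{eq:holder}
\end{equation}
For the second, let $(x_i,e_i)$ and $(y_j,f_j)$ be the eigenvalues and
orthonormal eigenvectors of $\rho^N$ and $\sigma^N$.  Put
$P_0(i,j)=x_i|\langle e_i,f_j\rangle|^2$ and
$P_1(i,j)=y_j|\langle e_i,f_j\rangle|^2$.  For $0<\alpha<1$ we have
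$\sum P_1^\alpha P_0^{1-\alpha}=Q_\alpha^N$, and
(\cite{chernoff,ns,ansv})
\begin{equation}
\frac12\sum\min\Big(\frac{P_0}\epsilon,\frac{P_1}\beta\Big)
\le\min_T\Big[\frac{\rho^N(T)}\epsilon+\frac{\sigma^N(1-T)}\beta\Big]
\le\epsilon^{\alpha-1}\beta^{-\alpha}Q_\alpha^N .
\label{eq:ns}
\end{equation}
We also need the standard tilting argument (\cite{dz}).

\begin{lemma}\label{lem:tilt}
Let $P_0,P_1$ be distributions, depending on $N$, with a common finite
support.  Suppose that
$L^{-1}\ln\sum P_1^\alpha P_0^{1-\alpha}\to\psi(\alpha)$ on an open
interval where $\psi$ is differentiable.  For each $\alpha$ in the
interval there are events $A_N$ on which
$\ln(P_1/P_0)=L(\psi'(\alpha)+o(1))$ uniformly, and
\[
P_j(A_N)=e^{-L(I_j(\alpha)+o(1))},\qquad
I_j=(\alpha-j)\psi'-\psi,\qquad j=0,1.
\]
\end{lemma}

\begin{proof}
Let $Z=\ln(P_1/P_0)$, and let $P$ be the distribution proportional to
$P_1^\alpha P_0^{1-\alpha}$.  For $\eta>0$ and small $\delta>0$,
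Markov's inequality bounds $P(\pm(Z-L\psi'(\alpha))>\eta L)$ by
\[
\exp L\big[\psi(\alpha\pm\delta)-\psi(\alpha)\mp\delta\psi'(\alpha)
-\delta\eta+o(1)\big]\to0 .
\]
So $A_N=\{|Z/L-\psi'(\alpha)|\le\eta_N\}$ has $P(A_N)\to1$ if
$\eta_N\to0$ slowly.  Now use
$P_j=P\,e^{-(\alpha-j)Z+L(\psi(\alpha)+o(1))}$.
\end{proof}

In case (a) with $r<1$, the relation $z_\epsilon^2\sim2L$ gives
$Nt^2/L\to2(1-r)^2$.  By Equation~\ref{eq:expand},
\begin{equation}
\frac NL\ln Q_\alpha\to\psi(\alpha)=(1-r)^2\,\alpha(\alpha-1)\,g_u .
\label{eq:psi}
\end{equation}
This function extends smoothly to each of $[0,1]$ and $[1,\infty)$,
and $\psi(0)=\psi(1)=0$.

\subsection{Two Small Errors: $-1\le r<0$}

Here $\ln(1/\beta)\sim r^2L$.  Put
$\phi(\alpha)=1-\alpha+\alpha r^2+\psi(\alpha)$ on $[0,1]$, and note
that
\[
m_r(u)g_u=\frac{-\psi(\alpha)}{1-\alpha+\alpha r^2}.
\]
If $G_r>1$, then $\phi(\alpha)<0$ for some $\alpha\in(0,1)$.  The
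right side of Equation~\ref{eq:ns} is $e^{L(\phi(\alpha)+o(1))}$ and
tends to zero.  So some test has both errors below their levels, and
$\sigma_N\notin U_N(\rho_N)$.

If $G_r<1$, then $\phi>0$ on $[0,1]$.  We have
\[
1-I_0=\phi-\alpha\phi',\qquad r^2-I_1=\phi+(1-\alpha)\phi' .
\]
At a minimizer of $\phi$ on $[0,1]$, whether interior or not, both
expressions are at least $\min\phi$.  By continuity both are positive
at some $\alpha\in(0,1)$.  Restrict the sum in Equation~\ref{eq:ns} to
the event $A_N$ of Lemma~\ref{lem:tilt}.  The result is at least
$e^{-o(L)}\min(P_0(A_N)/\epsilon,P_1(A_N)/\beta)$, which tends to
infinity.  So no test meets both levels, and $\sigma_N\in U_N(\rho_N)$.

\subsection{Rare Detection: $0\le r<1$}

First let $r>0$, so that $\ln(1/(1-\beta))\sim r^2L$.  For
$\alpha\ge1$ put
\[
\chi(\alpha)=u-\frac{\psi(\alpha)}\alpha
=u-(1-r)^2\frac{u}{1-u}\,g_u .
\]
If $G_r<1$, then $\chi(\alpha)>r^2$ for some $\alpha>1$.
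Equation~\ref{eq:holder} gives
$\pi_N\le e^{-L(\chi(\alpha)+o(1))}<1-\beta$, as required.

Suppose that $G_r>1$, so that $\chi<r^2$ on $[1,\infty)$.  As
in~\cite{mo}, we construct a test by pinching.  Let ${\cal P}$ be the
average of conjugations by $U^{\otimes N}$, where $U$ is uniform on
the unitaries that are diagonal in an eigenbasis of $\rho_N$.  This
channel fixes $\rho^N$, and ${\cal P}\sigma^N$ commutes with $\rho^N$.
Now let $P_0$ and $P_1$ be the eigenvalues of $\rho^N$ and
${\cal P}\sigma^N$ in a common eigenbasis.  Put
$B=Q_\alpha^{-1/\alpha}\rho_N^{-u/2}\sigma_N\rho_N^{-u/2}$, so that
$\Tr B^\alpha=1$.  In terms of the Schatten norm,
\[
\sum P_1^\alpha P_0^{1-\alpha}
=Q_\alpha^N\,\|{\cal P}B^{\otimes N}\|_\alpha^\alpha .
\]
The triangle inequality, and H\"older's inequality against
$(B^{\alpha-1})^{\otimes N}$, give
\[
1\ge\|{\cal P}B^{\otimes N}\|_\alpha\ge\int f(U)^N\,dU,
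\qquad f(U)=\Tr B^{\alpha-1}UBU^*\ge0 .
\]
The off-diagonal entries of $B$ and $B^{\alpha-1}$ are $O(t)$, so
$|f(U)-1|\le Ct^2\|U-1\|$.  Since $Nt^2=O(L)$, the integrand is
bounded below on the set $\|U-1\|\le1/L$.  This set has measure at
least $L^{-n}/C$.  Thus pinching loses only a power of $L$, and
Lemma~\ref{lem:tilt} applies on $(1,\infty)$ with the function $\psi$
of Equation~\ref{eq:psi}.  In particular $\psi$ is convex there, as a
limit of convex functions, so $I_0$ is nondecreasing.

We claim that some $\alpha>1$ has $I_0\ge1$ and $I_1<r^2$.  Since
$\chi\to-\infty$ as $\alpha\to\infty$, it attains a maximum, and
$\chi'=(1-I_0)/\alpha^2$.  At an interior maximum, $I_0=1$ and
$I_1=\chi<r^2$.  If the maximum is at $\alpha=1$, then $I_0(1)\ge1$
and $I_1(1)=0$, so any $\alpha$ slightly above 1 will do.

For this $\alpha$, apply ${\cal P}$ to the projection onto $A_N$.  The
result is a test of size $P_0(A_N)\le e^{-L+o(L)}$ and power
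$P_1(A_N)$.  Multiplying it by a factor $e^{-o(L)}\le1$ makes its size
at most $\epsilon$.  Its power is still $e^{-L(I_1+o(1))}>1-\beta$, so
$\sigma_N\notin U_N(\rho_N)$.

Now let $r=0$.  For fixed $r'\in(0,1)$ define $\beta_\pm$ by
$z_{\beta_\pm}=\mp r'z_\epsilon$.  Eventually
$\beta_-\le\beta\le\beta_+$, so our region lies between the regions
for $\beta_+$ and $\beta_-$.  Their scales are asymptotic to
$(1\mp r')t$ and their gauges are $\sqrt{G_{\pm r'}}$.  Let $r'\to0$
and use $G_{\pm r'}\to g_0$, which follows from
Equation~\ref{eq:sandwich}.

\subsection{The Endpoint $r=1$ and Exponential Levels}

Put $\lambda=\sqrt{L/N}$ in case (a) with $r=1$, and $\lambda=1$ in
case (b).  In both cases $t=o(\lambda)$.  Let
$\ell^*=\ln(\pi_N/\epsilon)$, so that $\sigma_N\in U_N(\rho_N)$
exactly when $\ell^*\le\ell$.  We will show that
\begin{equation}
\frac{\ell^*}{Nt\lambda}\to
\begin{cases}
\sqrt{2g_1}&\text{if }r=1,\\
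F_c&\text{in case (b)}.
\end{cases}
\label{eq:endpoint}
\end{equation}
This completes the proof.  In case (b) we have $Nt\lambda=\ell$.  If
$r=1$, then $R=o(z_\epsilon)$.  Since $-\bar\Phi'(x)/\bar\Phi(x)\sim x$
as $x\to\infty$,
\[
\ell=\ln\frac{\bar\Phi(z_\epsilon-R)}{\bar\Phi(z_\epsilon)}
\sim Rz_\epsilon\sim\sqrt2\,Nt\lambda .
\]
Below we write $h_N=\rho_N^{-1/2}X_N\rho_N^{-1/2}$.  Then $h_N\to h$
and $\Tr\rho_Nh_N=0$.

\paragraph{Upper bound.}
If $c=\infty$, let $\mu_N$ be the largest eigenvalue of $h_N$.  Then
$\sigma_N\le(1+t\mu_N)\rho_N$, so $\ell^*\le Nt\mu_N$, and
$\mu_N\to F_\infty$.

Otherwise fix $s>0$ and take $\alpha=s\lambda/t\to\infty$.
Equation~\ref{eq:holder} gives
\begin{equation}
\frac{\ell^*}{Nt\lambda}\le\frac{L/N+\ln Q_\alpha}{s\lambda^2}.
\label{eq:upper}
\end{equation}
We have $Q_\alpha=\Gamma(\rho_N,1/\alpha,s\lambda h_N)$, where
\[
\Gamma(\rho,x,y)=
\Tr\exp\Big[\frac1x\ln\big(\rho^{x/2}(1+xy)\rho^{x/2}\big)\Big].
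\]
For bounded Hermitian $y$ the logarithm is analytic near $x=0$ and
vanishes there.  So $\Gamma$ extends smoothly to $x=0$, with value
$\Tr e^{\ln\rho+y}$.

In case (b), the right side of Equation~\ref{eq:upper} therefore tends
to
\[
\frac{c+\ln\Tr e^{\ln\rho+sh}}{s}
=\max_\tau\Big[\Tr\tau h+\frac{c-D(\tau\|\rho)}s\Big],
\]
by the Gibbs variational principle.  The infimum over $s$ is $F_c$, by
Lagrange duality for the strictly feasible convex problem in
Equation~\ref{eq:F}.

If $r=1$, then $\lambda\to0$ and we expand $\Gamma$ in $y$.  The
constant term is 1 and the linear term is $\Tr\rho_Ny=0$.  The Hessian
converges to that of $\Tr e^{\ln\rho+y}$, whose value on $h$ is
$\sum|h_{ij}|^2\sqrt{p_ip_j}\,S(\omega_{ij})=g_1$.  So the right side
of Equation~\ref{eq:upper} tends to $1/s+sg_1/2$, whose minimum is
$\sqrt{2g_1}$.

\paragraph{Lower bound.}
Let $\nu$ be any state of the $N$ copies with $\nu\le e^L\rho^N$.  Then
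$T=\epsilon(\rho^N)^{-1/2}\nu(\rho^N)^{-1/2}$ is a test of size
$\epsilon$ and power $\epsilon\Tr\nu(1+th_N)^{\otimes N}$.  Let $H$ be
the sum of the $N$ operators $h_N$ acting on the separate copies.
Jensen's inequality gives
\begin{equation}
\ell^*\ge t\Tr\nu H-CNt^2 .
\label{eq:jensen}
\end{equation}
The last term is $o(Nt\lambda)$, so it remains to make $\Tr\nu H$
large.

In case (b), let $\tau_N=\tau$ be a fixed full-rank state with
$D(\tau\|\rho)<c$, and put $\xi=\Tr\tau h$.  By mixing an optimizer
with $\rho$ we can make $\xi$ arbitrarily close to $F_c$.

If $r=1$, let $\tau_N=\rho_N+\lambda Y$, where
$Y_{ij}=sS(\omega_{ij})X_{ij}$ and $0<s<\sqrt{2/g_1}$.  The matrix $Y$
is traceless and $g_0(Y)=s^2g_1<2$.  Put $\xi=\Tr Yh=sg_1$, which can
be made arbitrarily close to $\sqrt{2g_1}$.

In both cases Chebyshev's inequality shows that the observable
$H/(N\lambda)$ converges in probability to $\xi$ in the state
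$\tau^N=\tau_N^{\otimes N}$.  Moreover, there are fixed $\alpha>1$ and
$\eta>0$ such that, for large $N$,
\[
N\ln Q_\alpha(\tau_N\|\rho_N)\le(\alpha-1)(1-\eta)L .
\]
In case (b) this holds because $\ln Q_\alpha/(\alpha-1)$ tends to $D$
as $\alpha\to1$.  For $r=1$ it follows from Equation~\ref{eq:expand}.

Let $M=\frac12e^L\rho^N$.  Let $\Delta$ be the positive part of
$\tau^N-M$, and let $\Pi$ be its support projection.  Then
$\rho^N(\Pi)\le2e^{-L}$, and Equation~\ref{eq:holder} gives
\[
\Tr\Delta\le\tau^N(\Pi)\le2^ue^{-u\eta L}\to0 .
\]
We now use the smoothing construction of~\cite{dr}.  The operator
$E=M^{1/2}(M+\Delta)^{-1/2}$ is a contraction.  Since
$\tau^N\le M+\Delta$, we have $E\tau^NE^*\le M$ and
\begin{align*}
\|(1-E)(\tau^N)^{1/2}\|_2^2&\le\Tr(M+\Delta)(2-E-E^*)\\
&=2\Tr(M+\Delta)-2\Tr M^{1/2}(M+\Delta)^{1/2}\le2\Tr\Delta .
\end{align*}
Let $\nu$ be $E\tau^NE^*$ divided by its trace.  Then
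$\|\nu-\tau^N\|_1\to0$, and $\nu\le e^L\rho^N$ for large $N$.  So
$H/(N\lambda)$ converges in probability to $\xi$ in the state $\nu$ as
well.

In case (b) this observable is bounded.  For $r=1$, Hoeffding's
inequality in the state $\rho^N$ gives
$\nu(|H|>yN\lambda)\le2e^{L-y^2L/C}$, so it is uniformly integrable.
Hence $\Tr\nu H/(N\lambda)\to\xi$.  Together with
Equation~\ref{eq:jensen} this proves Equation~\ref{eq:endpoint}.

\section{Indistinguishability at Fixed Error Levels}
\label{app:fixed}

Here we prove Theorem~\ref{thm:fixed}.  The Gaussian limit used below
is that of local asymptotic normality (\cite{gj,kg}).  We prove the
convergence of optimal tests directly, because we need it for moving
base points and repeated eigenvalues.

\paragraph{The limiting problem.}
Give ${\cal H}=\{b\in{\mathbb C}^{n\times n}:\Tr\rho^{1/2}b=0\}$ the
inner product $\langle b,b'\rangle=\Tr b^*b'$.  In its bosonic Fock
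space the exponential vectors $e(b)$ span a dense subspace, and
$\langle e(b),e(b')\rangle=e^{\langle b,b'\rangle}$.  The Weyl
unitaries satisfy
\begin{gather*}
W(f)e(b)=e^{-\|f\|^2/2-\langle f,b\rangle}e(b+f),\\
W(f)W(f')=e^{-i\,{\rm Im}\langle f,f'\rangle}W(f+f').
\end{gather*}
Araki's duality theorem (\cite{araki}) concerns the $W(f)$ with $f$ in
a closed real subspace.  It states that their commutant is the von
Neumann algebra generated by the $W(f)$ with $f$ in the complement of
that subspace for the form ${\rm Im}\langle\cdot,\cdot\rangle$.

For Hermitian $a$ with $\Tr\rho a=0$, put $W_{\rm L}(a)=W(ia\rho^{1/2})$
and $W_{\rm R}(a)=W(i\rho^{1/2}a)$.  Since $\Tr\rho^{1/2}a\rho^{1/2}a'$
is real, the two real subspaces involved are orthogonal for this form.
Each has half the real dimension of ${\cal H}$, so each is the
complement of the other.  Thus the von Neumann algebra ${\cal M}$
generated by the $W_{\rm L}(a)$ is the commutant of the
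$W_{\rm R}(a)$.

Let $q$ solve $q\rho^{1/2}+\rho^{1/2}q=X$, and write
$\langle\cdot\rangle_X$ for the expectation in the unit vector
$\Omega_X=e^{-\|q\|^2/2}e(q)$.  Then
\begin{equation}
\langle W_{\rm L}(a)\rangle_X=\exp\big(i\Tr Xa-\tfrac12\Tr\rho a^2\big).
\label{eq:char}
\end{equation}
Let $\pi(X)$ be the maximum of $\langle T\rangle_X$ over $T\in{\cal M}$
with $0\le T\le1$ and $\langle T\rangle_0\le\epsilon$.  It is attained,
by weak compactness.

\paragraph{Convergence.}
We claim that $\pi_N(\rho_N,\sigma_N)\to\pi(X)$ whenever
$\rho_N\to\rho$ and $\sqrt N(\sigma_N-\rho_N)\to X$.  Say that a
sequence of matrices $v_N^{\otimes N}$ {\it represents} $e^\zeta e(b)$
if
\[
\sqrt N\,(v_N-\rho_N^{1/2})\to b,\qquad
N\big(\langle\rho_N^{1/2},v_N\rangle-1\big)\to\zeta ,
\]
and extend this notion to finite linear combinations.  Inner products
of representing sequences converge to those of the represented
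vectors, because
$\langle v_N,v_N'\rangle=1+(\bar\zeta+\zeta'+\langle b,b'\rangle+o(1))/N$.
Every $e(b)$ is represented.  The square roots of $\rho^N$ and
$\sigma^N$ represent $\Omega_0$ and $\Omega_X$.  Put
\[
W_N(a)=\big(e^{i(a-\Tr\rho_Na)/\sqrt N}\big)^{\otimes N}.
\]
Expanding the exponential to second order shows that left and right
multiplication by $W_N(a)$ act on represented vectors as
$W_{\rm L}(a)$ and $W_{\rm R}(a)$.

Given tests $T_N$ of size at most $\epsilon$, take the limit of
$\langle\Psi_N,T_N\Psi_N'\rangle$ along a free ultrafilter, for
representing sequences $\Psi_N$ and $\Psi_N'$.  The limit depends only
on the represented vectors, and defines an operator $0\le T\le1$.
Left and right multiplications commute, so $T$ commutes with every
$W_{\rm R}(a)$ and lies in ${\cal M}$.  The ultrafilter was arbitrary,
so $\limsup\pi_N\le\pi(X)$.

Conversely, let $T$ attain $\pi(X)$.  By Kaplansky's density theorem it
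is a strong limit of self-adjoint contractions of the form
$A=\sum_k(c_kW_{\rm L}(a_k)+\bar c_kW_{\rm L}(-a_k))$, with finitely
many terms.  Let $f(x)=\min(1,\max(0,x))$.  Then $f(A)\to T$ strongly.
For a fixed $A$, let $A_N$ be the same combination of the
$W_N(\pm a_k)$.  The $A_N$ are Hermitian and uniformly bounded, and
their moments in both states converge to those of $A$.  By polynomial
approximation, the size and power of the test $f(A_N)$ converge to
those of $f(A)$.  A small excess in size is removed by rescaling the
test.  So $\liminf\pi_N\ge\pi(X)$, and the claim follows.  Since it
holds along all such sequences, $\pi$ is continuous.

\paragraph{The gauge.}
Let $X\ne0$, and let $\Lambda$ solve $\rho\Lambda+\Lambda\rho=2X$.
Then $\Tr\rho\Lambda=0$ and $\Tr\rho\Lambda^2=\Tr X\Lambda=g_B(X)$.
Measure $\Lambda$ on every copy and add the results.  The central
limit theorem gives
\begin{equation}
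\pi(X)\ge\bar\Phi\big(z_\epsilon-\sqrt{g_B(X)}\big).
\label{eq:bures}
\end{equation}
So $\pi(sX)$ goes from $\epsilon$ to 1 as $s$ goes from 0 to infinity.
It is nondecreasing, since copies can be discarded.

It is strictly increasing while it is below 1.  Indeed, let $s'>s>0$
and $\sigma_N=\rho+s'X/\sqrt N$.  A fraction $(s/s')^2$ of the copies
gives a test of size $\epsilon$ and limiting power $p=\pi(sX)$.
Measuring $\Lambda$ on the other copies gives an independent variable
$Z$, asymptotically normal with variance 1, and with mean zero under
$\rho$ and positive mean under $\sigma_N$.  Call its two limiting laws
$P_0$ and $P_1$.  Overrule the test in favour of $\sigma_N$ if
$Z>y_+$, and in favour of $\rho$ if $Z<-y_-$, where
$(1-\epsilon)P_0(Z>y_+)=\epsilon P_0(Z<-y_-)$.  The limiting size is
unchanged.  The power changes by $(1-p)P_1(Z>y_+)-pP_1(Z<-y_-)$.  This
is positive for large $y_\pm$, because the likelihood ratio tends to
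infinity in one tail and to zero in the other.

So there is a unique $s>0$ with $\pi(sRX)=1-\beta$, and it depends
continuously on $X$.  Put $G_{\epsilon,\beta}(X)=s^{-2}$.  By the
convergence proved above, its square root is the gauge.  Since
$1-\beta=\bar\Phi(z_\epsilon-R)$, Equation~\ref{eq:bures} gives
$G_{\epsilon,\beta}\ge g_B$.

\paragraph{The case of equality.}
If $[\rho,X]=0$, the testing problem is classical, and
Equation~\ref{eq:bures} is an equality by the Neyman--Pearson lemma
and the central limit theorem.  It remains to show that
Equation~\ref{eq:bures} is strict whenever $[\rho,X]\ne0$.

Suppose it is not.  Put $J=g_B(X)$, and write
$W_{\rm L}(k\Lambda)=e^{ikx}$ with $x$ self-adjoint.  By
Equation~\ref{eq:char}, $x$ is normal with variance $J$, and has mean 0
in $\Omega_0$ and mean $J$ in $\Omega_X$.  So the spectral projection
$\Pi$ of $x$ on $(x_0,\infty)$, with $x_0=z_\epsilon\sqrt J$, is an
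optimal test.  By convexity there is a real $\gamma$ such that $\Pi$
maximizes ${\cal L}(T)=\langle T\rangle_X-\gamma\langle T\rangle_0$
over all tests in ${\cal M}$.  Conjugating $\Pi$ by unitaries of
${\cal M}$ and differentiating gives ${\cal L}([A,\Pi])=0$ for all
$A\in{\cal M}$.

Take $a=i[\rho,\Lambda]$.  It is nonzero because $[\rho,X]\ne0$.  With
$m=\Tr a^2>0$, direct calculation gives
\[
\Tr\rho a=\Tr Xa=0,\qquad \Tr\rho\Lambda a=-im/2 .
\]
The Weyl relations then give
\[
e^{ikx}W_{\rm L}(a)=e^{ikm/2}W_{\rm L}(k\Lambda+a),\qquad
W_{\rm L}(a)\,\varphi(x)=\varphi(x-m)\,W_{\rm L}(a)
\]
for bounded measurable $\varphi$.  Let $\varphi$ be supported in
$(x_0,x_0+m)$ and put $A=\varphi(x)W_{\rm L}(a)$.  The second relation
shows that $\Pi A=A$ and $A\Pi=0$, so ${\cal L}(A)=0$.

By the first relation and Equation~\ref{eq:char}, $\langle A\rangle_0$
and $\langle A\rangle_X$ equal $e^{-\Tr\rho a^2/2}$ times the integrals
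of $\varphi$ against normal densities of variance $J$, with means $m/2$
and $J+m/2$ respectively.  These two densities would therefore be
proportional on $(x_0,x_0+m)$.  That is impossible since $J>0$, and the
proof is complete.

\end{document}
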